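# Deep Integrable Parameterizations Have a Universal Non-Trivial Infinite-Width Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field scaling gives a satisfactory theory of wide two-layer networks. Its deep version, the *integrable parameterization* (IP), is considered degenerate. With three or more hidden layers and centered i.i.d. weights, the infinite-width network starts at a stationary point and never moves. The known remedies change the initialization or the optimizer.

We show that it suffices to change the origin of time. For any depth and any bounded smooth activation with $\sigma(0)=0$ and $\sigma'(0)=1$, gradient flow on the unmodified network, observed from the moment its risk drops, converges to a deterministic non-trivial limit. This limit is the unique solution of the mean-field equations that leaves the stationary point at time $-\infty$ in an explicit rank-one direction. Each neuron beyond the first layer is described by a single Gaussian variable. The limit depends neither on the law of the intermediate weights nor on their scale, as long as that scale is negligible compared with the one of $\mu$P. It learns features at every layer. On finite datasets, with a large enough width-independent output scale, it reaches zero loss exponentially fast, and so do wide finite networks.

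## 1 Introduction

Large-width limits replace the random training trajectory of a neural network by a deterministic object. For two layers, the mean-field limit does so while retaining feature learning (Mei et al., 2018; Chizat and Bach, 2018). It is natural to apply the same scaling to deep networks, with a factor $1/m$ in front of every sum over $m$ neurons. Hajjar, Chizat and Giraud (2021) call this the integrable parameterization, and *Naive-IP* when it is trained with the usual mean-field learning rates.

Depth seems to defeat this approach. With centered i.i.d. weights and $L\ge3$ hidden layers, the output of Naive-IP tends to zero at every fixed training time (Golikov, 2020; Hajjar et al., 2021). For this reason IPs are set aside as trivial in the classification of Yang and Hu (2021), and the deep mean-field literature relies on correlated or non-centered initializations.

Hajjar et al. observed that the fluctuations which vanish in the limit carry useful information, and amplified them with a first gradient step whose size is a power of $m$. This raises a question about the original model. A finite network is never exactly at the stationary point, so ordinary training could amplify the same fluctuations. Does it, and is the outcome described by any infinite-width limit? The amplification takes a diverging time, so the outcome could well be random, sensitive to the initial law, or carried by a few neurons. We prove that none of this happens.

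### 1.1 Contributions

- We construct in Theorem 3.1 a canonical solution of the deep mean-field equations, defined for all $t\in\mathbb R$, and characterize it by its behavior at $-\infty$. We call it the *escape path*.
- We prove in Theorem 3.2, our main result, that Naive-IP converges to the escape path after a time shift. The same limit is obtained for every centered law with finite moments and every initial scale below that of $\mu$P.
- We show in Theorem 4.1 that the limit learns features at every layer and that its deep features do not collapse in rank. Theorem 4.2 gives convergence to zero loss for large output scales, with no assumption on the trajectory.

### 1.2 Related Work

Multilayer mean-field limits were built by Araújo et al. (2019), Nguyen and Pham (2020), Fang et al. (2021), and Sirignano and Spiliopoulos (2022). Our limit solves equations of the form studied by Nguyen and Pham, whose sub-Gaussian truncation argument we use on bounded time intervals. What is new is the identification of the solution that centered i.i.d. initialization selects. Golikov (2020) asked whether deep networks have a non-trivial mean-field limit. He found that gradient descent has none at fixed times and turned to RMSProp. Other feature-learning limits keep the initial matrices at a non-vanishing scale (Yang and Hu, 2021) or use residual architectures (Chaintron et al., 2026).

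Shifting time to follow a flow out of a saddle is an idea from the small-initialization literature. Li et al. (2021) and Jacot et al. (2021) use it for linear models. Kumar and Haupt (2025) use it for homogeneous networks of fixed width, when the escape direction is a non-degenerate maximizer of a correlation function. Rawal and DeWeese (2026) determine the order of the escape time, and the early alignment, for smooth nonlinear networks of finite width. Our exponents for the delay agree with theirs and are not a new contribution.

**Linear *vs.* nonlinear networks.** The escape directions here form a continuum, generated by rotations of the hidden layers. In a linear network these rotations are symmetries, so it does not matter which direction is chosen. A nonlinearity breaks the symmetry. We must therefore identify the direction and show that it does not drift over a diverging time, uniformly in the width. The first phase of our analysis is linear. It uses balancedness (Arora et al., 2018) and alignment (Ji and Telgarsky, 2019), and is close to the wide linear networks of Chizat et al. (2024).

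### 1.3 Organisation of the Paper and Notations

Section 2 describes the model, Section 3 the limit, and Section 4 its properties. All proofs are in the Appendix.

Inner products and norms of functions are those of $L^2$ of a probability space. In particular $\langle u,v\rangle=u^\top v/m$ on $\mathbb R^m$. We write $u\otimes v$ for the operator $x\mapsto\langle v,x\rangle u$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms.

## 2 General Setting

### 2.1 Network and Data

**Training data.** The symbol $\mathbb E$ denotes the average over a fixed distribution of pairs $(\xi,y)$, empirical or not. Inputs lie in a ball $\mathbb B\subset\mathbb R^d$. A constant input coordinate provides a first-layer bias. There are no other biases.

**Forward and backward passes.** The network has $L\ge3$ hidden layers. The neurons of layer $l$ are indexed by a probability space $\Omega_l$, and $H_l=L^2(\Omega_l)$. A *state* is $\theta=(w,W^2,\dots,W^L,a)$, with $w\in L^2(\Omega_1;\mathbb R^d)$, bounded operators $W^l:H_{l-1}\to H_l$, and $a\in H_L$. For an input $\xi$,
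$$h^1=w\cdot\xi,\qquad x^l=\sigma(h^l),\qquad h^l=W^lx^{l-1},\qquad f=\langle a,x^L\rangle,$$
$$z^L=a,\qquad \delta^l=\sigma'(h^l)\,z^l,\qquad z^{l-1}=(W^l)^*\delta^l .$$
States are compared through
$$\operatorname{dist}(\theta,\tilde\theta)=\|w-\tilde w\|+\sum_l\|W^l-\tilde W^l\|_{\rm op}+\|a-\tilde a\|.$$

**Loss.** The risk is $\mathcal R(\theta)=\mathbb E\,\ell(y,f(\xi))$. We set $r=-\partial_2\ell(y,f(\xi))$ and $r_0=-\partial_2\ell(y,0)$.

**Assumption 1 (Loss).** The loss is non-negative, $\ell(y,0)$ and $r_0$ are bounded, and $\partial_2\ell(y,\cdot)$ is $\kappa$-Lipschitz.

**Assumption 2 (Activation).** The functions $\sigma$ and $\sigma'$ are bounded, $\sigma'$ is Lipschitz, $\sigma(0)=0$ and $\sigma'(0)=1$.

**Assumption 3 (Non-zero signal).** The function $b(\omega)=\mathbb E[r_0\,\sigma(\omega\cdot\xi)]$ on $\mathbb R^d$ is not identically zero.

Assumption 2 covers $\tanh$, $\arctan$ and $\sin$, and requires no parity. For $\tanh$ with a first-layer bias, universal approximation shows that Assumption 3 fails only if $\mathbb E[r_0\mid\xi]=0$. For a convex loss, this means that the zero predictor is already optimal.

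### 2.2 Parameterization

We study the gradient flow
$$\dot w=\mathbb E[r\,\delta^1\xi],\qquad \dot W^l=\mathbb E[r\,\delta^l\otimes x^{l-1}],\qquad \dot a=\mathbb E[r\,x^L]. \tag{2.1}$$
Its right-hand side, denoted $-\nabla\mathcal R$, lies in the Hilbert space $\mathcal H$ of states with Hilbert–Schmidt operators. A *solution* is a curve of states that satisfies (2.1) and whose increments are $C^1$ in $\mathcal H$.

The network of width $m$ has $\Omega_l=\{1,\dots,m\}$ with the uniform measure. We denote its trajectory by $\theta^m(t)$.

**Assumption 4 (Initialization).** All initial weights are independent. The entries of $w(0)$ and $a(0)$ are standard Gaussian. The intermediate weights are $W^l(0)=\varepsilon_mG^l$, where $0<\varepsilon_m\to0$. The entries of $\sqrt m\,G^l$ follow a fixed law $\pi_l$ with mean zero, variance one and finite moments of all orders.

The choice $\varepsilon_m=m^{-1/2}$ is Naive-IP in continuous time. A constant $\varepsilon_m$ would be $\mu$P.

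### 2.3 Gaussian Neuron Spaces

The limit lives on $\Omega_1=\mathbb R^d$ and $\Omega_l=\mathbb R$ for $l\ge2$, with standard Gaussian measures. Define
$$\beta=\|b\|,\qquad e_1=b/\beta,\qquad e_l(\omega)=\omega\quad(2\le l\le L),\qquad \Theta^l=e_l\otimes e_{l-1}.$$
With $w^\circ(\omega)=\omega$ and $a^\circ=e_L$, the state $\theta^\circ=(w^\circ,0,\dots,0,a^\circ)$ is the stationary point at which the usual limit is stuck.

An *arrangement* is a partition of each Gaussian space $\Omega_l$ into $m$ cells of measure $1/m$, one per neuron. It defines isometries $J_l:\mathbb R^m\to H_l$ onto step functions, and we identify a matrix $W^l$ with $J_lW^lJ_{l-1}^*$. A finite network thereby becomes an exact solution of (2.1) on the Gaussian spaces, with the same predictor.

## 3 Naive Integrable Parameterizations Have a Non-Trivial Limit

### 3.1 A Canonical Path out of the Stationary Point

**Theorem 3.1 (The escape path).** *Under Assumptions 1–3, there is a solution $(\bar\theta(t))_{t\in\mathbb R}$ of (2.1) on the Gaussian spaces such that, for some positive function $s$,*
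$$\operatorname{dist}(\bar\theta(t),\theta^\circ)\to0\quad\text{and}\quad \max_l\|\bar W^l(t)/s(t)-\Theta^l\|_{\rm op}\to0\qquad\text{as }t\to-\infty. \tag{3.1}$$
*It is unique up to a translation of time. Its operators are Hilbert–Schmidt, and its risk is strictly decreasing.*

The escape path depends only on the data, the loss, the activation and the depth. We fix its origin of time arbitrarily.

### 3.2 Wide Networks Follow the Escape Path

**Theorem 3.2 (Universal limit).** *Under Assumptions 1–4, let $T_m$ be the first time at which $\mathcal R(\theta^m(t))\le\mathcal R(\bar\theta(0))$.*

*(i) For all $T,\eta>0$, with probability tending to one, $T_m$ is finite and there is an arrangement such that*
$$\sup_{0\le t\le T_m+T}\operatorname{dist}\big(\theta^m(t),\bar\theta(t-T_m)\big)\le\eta .$$
*In particular, the predictor and the feature kernels $\langle x^l(\xi),x^l(\xi')\rangle$ at time $T_m+t$ converge in probability to those of $\bar\theta(t)$. The convergence is uniform over inputs in $\mathbb B$ and bounded $t$.*

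*(ii) If $L=3$, then $\beta T_m/\log(1/\varepsilon_m)\to1$ in probability. If $L\ge4$, then $\beta\varepsilon_m^{L-3}T_m$ converges in probability to a positive finite constant that depends only on $L$.*

**Remark 3.1.**

1. There is no conflict with the triviality results, since $T_m\to\infty$. For Naive-IP the delay is of order $\log m$ if $L=3$ and $m^{(L-3)/2}$ otherwise. The drop of the risk that follows takes place on a time scale independent of $m$.
2. The sequence $\varepsilon_m$ may vanish at any speed. By a diagonal argument, $\bar\theta$ is therefore also the limit of $\mu$P when first $m\to\infty$ and then the variance of the intermediate layers tends to zero.
3. For $2\le l<L$, the Gaussian label of a neuron is created by training. It is the neuron's coordinate in a singular vector that emerges during the plateau.

The proof has three phases. In the first (Appendix C), the intermediate weights grow by a large constant factor. The layers beyond the first are then nearly linear, and the weights align on a rank-one direction with Gaussian coordinates.

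The second phase (Appendix B) is the main difficulty. The weights grow by the diverging factor $1/\varepsilon_m$, so a direct Grönwall bound is useless, and rare neurons leave the linear regime long before the others. We use two facts. All unsaturated neurons of a layer obey nearly the *same* linear equation, so their relative sizes are preserved. Saturated neurons cannot outgrow the others, because $\sigma$ is bounded. We then compare two trajectories at equal weight norm instead of equal time.

The third phase has bounded duration and follows from a stability estimate (Appendix A).

## 4 The Limit Learns Features and Fits the Data

### 4.1 Feature Learning without Rank Collapse

Let $k(\xi,\xi')=\langle\sigma(w^\circ\!\cdot\xi),\sigma(w^\circ\!\cdot\xi')\rangle$ be the initial kernel of the first layer, and let $\varphi(\xi')=\beta^{-1}\mathbb E[r_0\,k(\xi,\xi')]$.

**Theorem 4.1 (Features of the escape path).** *Under Assumptions 1–3, let $s^2=\frac1{L-1}\sum_l\|\bar W^l(t)\|_{\rm HS}^2$.*

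*(i) Along $\bar\theta$, as $t\to-\infty$, we have $\dot s=\beta s^{L-2}(1+O(s))$ and, for $2\le l\le L$,*
$$w=w^\circ+\tfrac12s^2e_1\nabla e_1+O(s^3),\qquad x^l(\xi)=s^{l-1}\big(\varphi(\xi)e_l+O(s)\big),\qquad f=s^{L-1}\big(\varphi+O(s)\big).$$
*The features of every layer move away from their values at $\theta^\circ$.*

*(ii) Suppose that $\sigma$ is real-analytic. Let $\xi_1,\dots,\xi_n\in\mathbb B$ be such that the numbers $|\varphi(\xi_i)|$ are distinct and non-zero. Then, for all sufficiently negative $t$ and all $3\le l\le L$, the features $x^l(\xi_1),\dots,x^l(\xi_n)$ are linearly independent.*

The first learned feature is thus the kernel-smoothed target, which Nichani et al. (2023) obtain in three-layer networks by layer-wise training. Part (ii) contrasts with non-centered i.i.d. initialization, where all neurons of an intermediate layer become identical (Nguyen and Pham, 2020; Hajjar et al., 2021).

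### 4.2 Convergence to Zero Loss

**Theorem 4.2 (Interpolation).** *Let Assumptions 2 and 4 hold. Consider the loss $\frac12(y-f)^2$ on $n$ samples $(\xi_i,\zeta y_i)$, where $(y_i)\neq0$ and the matrix $(k(\xi_i,\xi_j))$ is invertible. There is $\zeta_0>0$ such that the following holds for $0<\zeta\le\zeta_0$.*

*(i) As $t\to+\infty$, $\bar\theta(t)$ converges to a state of zero risk.*

*(ii) There are $C,c>0$ independent of $m$ such that, with probability tending to one, $\mathcal R(\theta^m(T_m+t))\le Ce^{-ct}$ for all $t\ge0$. Theorem 3.2(i) holds with $T=\infty$.*

*(iii) The final predictor of $\bar\theta$ is $\zeta f_k+O(\zeta^{L/(L-1)})$ on $\mathbb B$, where $f_k$ is the minimum-norm interpolant of $(\xi_i,y_i)$ for the kernel $k$.*

**Remark 4.1.**

1. Up to a change of time unit, this is training on arbitrary labels $y_i$ with the output multiplied by $1/\zeta$, the scale parameter of Chizat et al. (2019). Their lazy-training argument does not apply, because the tangent kernel vanishes at $\theta^\circ$.
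2. For $\tanh$, the matrix is invertible whenever the inputs are non-zero and $\xi_i\ne\pm\xi_j$ for $i\neq j$.

## 5 Conclusion

Deep mean-field networks with centered i.i.d. weights have a deterministic feature-learning limit. Their apparent triviality comes from observing them at a fixed time. The scale of the intermediate weights affects only the length of the wait.

Our results concern gradient flow, scalar outputs and bounded activations. We have not treated constant step sizes. Boundedness is used in an essential way to prevent rare neurons from taking over, so GeLU, ELU and ReLU are not covered. Whether the escape path reaches a global minimizer at every output scale remains open.

# Appendix

## A Notations and Useful Preliminary Results

**Normalization.** Dividing the loss by $\beta$ replaces the time $t$ by $\beta t$. We therefore assume $\beta=1$, so that $b=e_1$. Set
$$N=L-1\ge2,\qquad \rho=\min(1,\kappa^{-1/N}),$$
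where $\kappa$ now refers to the normalized loss. Unless stated otherwise, $C$, $c$ and $O(\cdot)$ depend only on $L,d,\sigma,\mathbb B$ and $\sup|r_0|$, and not on $\kappa$. Estimates are uniform over inputs. When two states are compared, $\Delta Q$ is the difference between their values of $Q$.

For $N$-tuples of Hilbert–Schmidt operators, let $(V,V')=\frac1N\sum_l\langle V^l,V'^l\rangle_{\rm HS}$ and $|V|^2=(V,V)$. Thus $|\Theta|=1$. Each such operator has a kernel, with *rows* $V^l(\omega,\cdot)$ and *columns* $V^l(\cdot,\omega)$. By Fubini's theorem, a differential equation for $V^l$ holds for almost every row and column.

**Continuity and energy.** On bounded sets of states, the forward pass is Lipschitz for dist. The backward pass is continuous, since $(h,z)\mapsto\sigma'(h)z$ is continuous on $L^2\times L^2$ by dominated convergence. Hence $\nabla\mathcal R$ is continuous from dist to $\mathcal H$. The chain rule along a solution gives $\frac{d}{dt}\mathcal R=-\|\nabla\mathcal R\|^2_{\mathcal H}$, so
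$$\|\theta(t)-\theta(t')\|_{\mathcal H}^2\le|t-t'|\,\big|\mathcal R(\theta(t))-\mathcal R(\theta(t'))\big|. \tag{A.1}$$
In particular, finite networks have solutions for all positive times.

**Tame functions.** On the Gaussian spaces, let $g(\omega)=1+|\omega|$. A function is *$(M,\alpha)$-tame* if its absolute value is at most $M\Lambda$, where $\Lambda=g+\nu$ with $\nu\ge0$ and $\|\nu\|\le\alpha$. For $R\ge1$ and $0<s\le1$,
$$\|\min(1,s\Lambda)\Lambda\|\le C(s+\alpha),\qquad \|\min(1,s\Lambda)\Lambda\mathbf 1_{\Lambda>R}\|\le C(se^{-cR^2}+\alpha). \tag{A.2}$$
Indeed, both integrands are at most $2\nu$ where $\nu\ge g$, and $\Lambda\le2g$ elsewhere. The case $s=1$ bounds $\|\Lambda\mathbf 1_{\Lambda>R}\|$.

A *state* is $(M,\alpha)$-tame if $a$ is $(M,\alpha)$-tame and each $W^l$ is the sum of an operator of norm at most $\alpha$ and a Hilbert–Schmidt operator with $(M,\alpha)$-tame column norms.

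**Lemma A.1 (Stability on bounded intervals).** *Let $\theta,\tilde\theta$ be solutions on $[-T,T]$ with risk at most $M$. Suppose that $D_0=\operatorname{dist}(\theta(0),\tilde\theta(0))\le1$ and that $\theta(0)$ is $(M,\alpha)$-tame with $\alpha\le1$. Then $\theta(t)$ is $(C,\alpha)$-tame and*
$$\operatorname{dist}(\theta(t),\tilde\theta(t))\le Ce^{CR}\big(D_0+\alpha+e^{-cR^2}\big)\qquad(|t|\le T,\ R\ge1),$$
*where $C$ also depends on $M,T,\kappa$.*

*Proof.* By (A.1), both solutions stay in a bounded set. Since $\sigma$ is bounded, (2.1) shows that $a(\omega)$ and the columns of $W^l$ move at a speed bounded uniformly in $\omega$. So $\theta(t)$ is $(C,\alpha)$-tame, and so is each $z^l$.

We have $\|\Delta h^l\|\le C\operatorname{dist}$. Splitting according to whether $\Lambda\le R$,
$$\|\Delta\delta^l\|\le C\|\Delta z^l\|+C\|\min(1,|\Delta h^l|)z^l\|\le C\big(\|\Delta z^l\|+R\|\Delta h^l\|+e^{-cR^2}+\alpha\big). \tag{A.3}$$
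Descending induction on $l$ gives $\|\Delta\nabla\mathcal R\|_{\mathcal H}\le C(R\operatorname{dist}+e^{-cR^2}+\alpha)$. Grönwall's lemma concludes. ∎

## B The Escape Path: Proof of Theorem 3.1

### B.1 Seeds and Rescaled Variables

A state is an *$\alpha$-seed* if, for some $s_0\in(0,\alpha\rho]$,
$$\|w-w^\circ\|+\|a-a^\circ\|\le\alpha,\qquad \|W^l-s_0\Theta^l\|_{\rm op}\le\alpha s_0\quad\text{for all }l .$$
Consider a solution on $[t_0,\infty)$ that starts at an $\alpha$-seed. Define
$$A=W(t_0)-s_0\Theta,\qquad s=|W-A|,\qquad U=\frac{W-A}{s},\qquad \hat w=\frac{w-w(t_0)}s,\qquad \hat a=\frac{a-a(t_0)}s,$$
and $\hat s=s/\rho$. Initially $s=s_0$ and $U=\Theta$. Rescale the two passes by
$$\hat h^l=h^l/s^{l-1},\qquad\hat x^l=x^l/s^{l-1},\qquad\hat z^l=z^l/s^{L-l},\qquad\hat\delta^l=\delta^l/s^{L-l}.$$
These are the passes of a network with operators $U^l+A^l/s$ and activations $\sigma_l(u)=\sigma(s^{l-1}u)/s^{l-1}$. Moreover $f=s^N\langle a,\hat x^L\rangle$.

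Put $\Gamma^l=\mathbb E[r\,\hat\delta^l\otimes\hat x^{l-1}]$ and $1/\lambda=(\Gamma,U)$. Then $\dot s=s^{N-1}/\lambda$. While this is positive we use $\tau=\log s$ as time, and a prime for $d/d\tau$. Equation (2.1) becomes
$$U'=\lambda\Gamma-U,\qquad w'=\lambda s^2\,\mathbb E[r\hat\delta^1\xi],\qquad a'=\lambda s^2\,\mathbb E[r\hat x^L]. \tag{B.1}$$

The linearized passes are
$$x^l_{\rm lin}=U^l\cdots U^2\sigma(w^\circ\!\cdot\xi),\qquad z^l_{\rm lin}=(U^L\cdots U^{l+1})^*e_L.$$
Define also
$$F(U)=\langle e_L,U^L\cdots U^2e_1\rangle,\qquad P^l(U)=z^l_{\rm lin}\otimes(U^{l-1}\cdots U^2e_1).$$
Then $P^l(U)=\mathbb E[r_0\,z^l_{\rm lin}\otimes x^{l-1}_{\rm lin}]$ and $(P(U),U)=F(U)$. The gradient of $F$ for $(\cdot,\cdot)$ is $NP$.

### B.2 Linearization

Fix $0<s\le\rho$, $0\le\alpha\le1$ and $M\ge1$. Call a state *admissible* if it is written as
$$W=sU+A,\qquad w=w^\circ+s\hat w+w^e,\qquad a=a^\circ+s\hat a+a^e,$$
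where

- $|U|=1$ and $\|A^l\|_{\rm op}\le\alpha s$;
- $\|\hat w\|+\|\hat a\|\le M$ and $\|w^e\|+\|a^e\|\le\alpha$;
- $a$ and all row and column norms of $U$ are $(M,\alpha)$-tame.

For two admissible states and $R\ge1$, let
$$D=|\Delta U|+\|\Delta\hat w\|+\|\Delta\hat a\|,\qquad D_R=R^2D+e^{-cR^2}.$$
With constants that may depend on $M$, we call a quantity $Q$

- *regular* if $\|Q\|\le C$ and $\|\Delta Q\|\le C(D_R+R^2\alpha)$;
- *small* if $\|Q\|\le C(\hat s+\alpha)$ and $\|\Delta Q\|\le C(\hat sD_R+R^2\alpha)$.

Any quantity of norm $O(\alpha)$ is small. Bounded bilinear products of regular quantities are regular. The product of a small and a regular quantity is small, because $(\hat s+\alpha)\min(1,D_R+R^2\alpha)\le\hat sD_R+2R^2\alpha$.

**Lemma B.1.** *The variables $\hat x^l$ and $\hat\delta^l$ are regular. The following are small: $r-r_0$, $\hat x^l-x^l_{\rm lin}$ for $l\ge1$, $\hat\delta^l-z^l_{\rm lin}$ for $l\ge2$, and $\Gamma-P(U)$.*

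*Proof.* All rescaled variables have bounded norms, and $\|\Delta\hat h^l\|+\|\Delta\hat x^l\|\le C(D+\alpha)$. For $l\ge2$,
$$|\hat h^l(\omega)|\le C\|U^l(\omega,\cdot)\|+|A^l\hat x^{l-1}|(\omega)/s,$$
so $\hat h^l$ is $(C,\alpha)$-tame. Using columns, so is every $\hat z^l$. The computation (A.3) then gives
$$\|\Delta\hat z^l\|+\|\Delta\hat\delta^l\|\le C\big(R(D+\alpha)+e^{-cR^2}\big).$$
This proves regularity.

For $l\ge2$, consider the nonlinear terms
$$Q_1=\sigma_l(\hat h^l)-\hat h^l,\qquad Q_2=(\sigma_l'(\hat h^l)-1)\hat z^l .$$
Choose $\Lambda$ such that $C\Lambda$ dominates $\hat h^l$ and $\hat z^l$ for both states. Since $|\sigma_l'(u)-\sigma_l'(v)|\le C\min(1,s|u-v|)$, we have $|Q_i|\le C\min(1,s\Lambda)\Lambda$ everywhere. On $\{\Lambda\le R\}$ we also have $|\Delta Q_i|\le CsR(|\Delta\hat h^l|+|\Delta\hat z^l|)$. By (A.2), after decreasing $c$, both $Q_i$ are small.

The quantities $\hat x^1-x^1_{\rm lin}$, $a-e_L$ and $A^l/s$ are small by admissibility. So is $r-r_0$, because $\kappa s^N\le\hat s$. The remaining claims follow by induction from $\hat\delta^L-z^L_{\rm lin}=Q_2+(a-e_L)$ and
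$$\hat x^l-x^l_{\rm lin}=Q_1+s^{-1}A^l\hat x^{l-1}+U^l(\hat x^{l-1}-x^{l-1}_{\rm lin}),$$
$$\hat\delta^l-z^l_{\rm lin}=Q_2+s^{-1}(A^{l+1})^*\hat\delta^{l+1}+(U^{l+1})^*(\hat\delta^{l+1}-z^{l+1}_{\rm lin}).\qquad∎$$

### B.3 The Direction Does Not Drift

The key point of the next statement is that it is uniform in $s_0$.

**Proposition B.2.** *There are $C$ and $c_*>0$ with the following property. If $\alpha\le c_*$, then along any solution started at an $\alpha$-seed, $s$ increases to $s_*=c_*\rho$ in finite time. Until then,*
$$|U-\Theta|+|\lambda-1|\le C(\hat s+\alpha),\qquad\|\hat w\|+\|\hat a\|\le Cs,$$
*and $a$ and the row and column norms of $U$ are $(C,\alpha)$-tame. The constant $c_*$ may be decreased without changing $C$.*

*Proof.* For $2\le l<L$, define a symmetric operator on $H_{l-1}\times H_{l+1}$ by
$$S_l(p,q)=(B_l^*q,\,B_lp),\qquad B_l=\lambda\,\mathbb E[r\,\hat\delta^{l+1}\otimes\hat x^{l-1}].$$
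Let $S_l^\circ$ be the same operator with $B_l$ replaced by $e_{l+1}\otimes e_{l-1}$. It fixes $Y_l^\circ=(e_{l-1},e_{l+1})$ and is non-positive on the orthogonal complement of $Y^\circ_l$. Let $Y_l(\tau)$ solve
$$Y'=(S_l-I)Y \tag{B.2}$$
from $Y_l^\circ$ at $\tau_0=\log s_0$.

We work on the maximal interval on which $s\le s_*$ and
$$\|a\|\le2,\qquad|1/\lambda-1|\le\tfrac12,\qquad\|S_l-S_l^\circ\|_{\rm op}\le\tfrac14,\qquad\|Y_l-Y_l^\circ\|\le\tfrac14. \tag{B.3}$$
The seed is admissible, so by Lemma B.1 these inequalities are strict at $\tau_0$ if $c_*$ is small. On the interval, $r$ and the norms of the rescaled variables are bounded. Hence (B.1) gives $\|\hat w\|+\|\hat a\|\le Cs$.

**Step 1: the propagator of (B.2) is bounded.** Write any solution as $\gamma Y_l+Y^\perp$, with $\gamma$ scalar and $Y^\perp\perp Y_l^\circ$. Then
$$\gamma'Y_l+(Y^\perp)'=(S_l-I)Y^\perp.$$
Pairing with $Y_l^\circ$ gives $|\gamma'|\le\frac14\|Y^\perp\|$. Pairing with $Y^\perp$ gives
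$$\tfrac12(\|Y^\perp\|^2)'\le\big(-1+\tfrac14+\tfrac1{16}\big)\|Y^\perp\|^2.$$
So $Y^\perp$ decays exponentially and $\gamma$ stays bounded. The forward propagator between any two times has norm at most $C$.

**Step 2: individual neurons.** Fix $2\le l<L$ and $\omega\in\Omega_l$. The incoming and outgoing weights of this neuron are
$$Y=(p,q)=\big(U^l(\omega,\cdot),\,U^{l+1}(\cdot,\omega)\big).$$
They start at $\omega Y_l^\circ$ and satisfy
$$p'=-p+\lambda\,\mathbb E\big[r\,\sigma_l'(\hat h^l(\omega))\,\hat z^l(\omega)\,\hat x^{l-1}\big],\qquad q'=-q+\lambda\,\mathbb E\big[r\,\sigma_l(\hat h^l(\omega))\,\hat\delta^{l+1}\big]. \tag{B.4}$$
Here $\hat h^l(\omega)=\langle p,\hat x^{l-1}\rangle+\mu_1$ and $\hat z^l(\omega)=\langle q,\hat\delta^{l+1}\rangle+\mu_2$, with
$$\mu_1=(A^l\hat x^{l-1})(\omega)/s,\qquad \mu_2=((A^{l+1})^*\hat\delta^{l+1})(\omega)/s.$$
Let $\mu=\mathbb E(|\mu_1|+|\mu_2|)$. Let $\nu(\omega)$ be the integral of $\mu$ over our interval, and $\Lambda=g+\nu$. Since $\|\mu(\tau,\cdot)\|\le C\alpha s_0/s$, we have $\|\nu\|\le C\alpha$. Expanding $\sigma_l$ at zero in (B.4) gives
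$$Y'=(S_l-I)Y+\mathcal E,\qquad\|\mathcal E\|\le Cs^{l-1}\|Y\|^2+C(1+s^{l-1}\|Y\|)\mu. \tag{B.5}$$

*Before saturation.* Let $M_0\ge1$. As long as $s^{l-1}\Lambda\le M_0^{-2}$ and $\|Y\|\le M_0\Lambda$, Step 1 and Duhamel's formula give
$$\|Y-\omega Y_l\|\le CM_0^2s^{l-1}\Lambda^2+C\nu .$$
This implies $\|Y\|\le C_1\Lambda$ with $C_1$ independent of $M_0$. Take $M_0=2C_1$. By continuity, the bound then holds for as long as $s^{l-1}\Lambda\le M_0^{-2}$.

*After saturation.* Once $s^{l-1}\Lambda\ge M_0^{-2}$, which may be the case from the start, boundedness of $\sigma$ gives $|\sigma_l|\le Cs^{1-l}\le C\Lambda$. By (B.4),
$$\|q\|'\le-\|q\|+C\Lambda,\qquad\|p\|'\le-\|p\|+C\|q\|+C\mu .$$
Thus $\|Y\|\le C\Lambda$ persists. In both regimes,
$$\|Y\|\le C\Lambda,\qquad\|Y-\omega Y_l\|\le C\min(1,s\Lambda)\Lambda+C\nu. \tag{B.6}$$

*The two end layers.* A column $q$ of $U^2$ starts bounded, since $e_1$ is bounded. It satisfies $\|q\|'\le-\|q\|+C$, so it stays bounded. A row $p$ of $U^L$ satisfies
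$$\|p\|'\le-\|p\|+C|a(\omega)|,\qquad|a(\omega)'|\le Cs^2(\|p\|+\mu),$$
where now $\mu=\mathbb E|\mu_1|$. The first inequality bounds $\|p\|$ by $|\omega|$ plus $C$ times the running supremum of $|a(\omega)|$. Since $\int s^2d\tau\le1$, Grönwall's lemma gives
$$\|p\|+|a(\omega)|\le C\Big(g+|a(t_0)-e_L|+\int\mu\,d\tau\Big).$$

This proves the tameness claims. The state is therefore admissible with $M=C$, and Lemma B.1 applies.

**Step 3: closing the estimates.** Write $\vartheta=\hat s+\alpha$, which increases with $\tau$. Let $\Pi_l$ be the projection on $e_l^\perp$, and write $Y_l=(p_l,q_l)$. Taking the $L^2$ norm of (B.6) in $\omega$ and using (A.2),
$$U^l=e_l\otimes p_l+O(\vartheta),\qquad U^{l+1}=q_l\otimes e_l+O(\vartheta)\qquad(2\le l<L), \tag{B.7}$$
in Hilbert–Schmidt norm.

Since $P^2(U)\Pi_1=0$, Lemma B.1 gives $(U^2\Pi_1)'=-U^2\Pi_1+O(\vartheta)$. The initial value is zero, so $U^2\Pi_1=O(\vartheta)$. In the same way, $\Pi_LU^L=O(\vartheta)$. Together with (B.7), this yields
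$$U^l=c_l\Theta^l+O(\vartheta),\qquad c_l=\langle e_l,U^le_{l-1}\rangle\qquad(2\le l\le L).$$
Consequently $c_l'=-c_l+\lambda\prod_{j\ne l}c_j+O(\vartheta)$, and
$$(c_l^2-c_j^2)'=-2(c_l^2-c_j^2)+O(\vartheta).$$
All $c_l$ start at $1$, so $c_l^2-c_j^2=O(\vartheta)$. By $|U|=1$ and continuity, $c_l=1+O(\vartheta)$.

Thus $|U-\Theta|=O(\vartheta)$. Lemma B.1 now gives $\lambda=1+O(\vartheta)$ and $S_l=S_l^\circ+O(\vartheta)$, and (B.7) gives $Y_l=Y_l^\circ+O(\vartheta)$. Also $\|a\|=1+O(\vartheta)$.

No constant above depends on $c_*$. For small $c_*$, the inequalities (B.3) therefore remain strict. Since $\dot s\ge s^{N-1}/2$, the interval ends at $s=s_*$ after a finite time. ∎

### B.4 Two Seeds Lead to the Same State

**Proposition B.3.** *Let $c_*$ be small enough. Consider two solutions started at $\alpha$-seeds, each stopped when its own $s$ reaches $s_*$. The distance between the two final states tends to zero as $\alpha\to0$, uniformly over the solutions.*

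*Proof.* Let $X=P/F$, which is the gradient of $\frac1N\log F$. By the arithmetic–geometric mean inequality,
$$F(V)\le\prod_l\|V^l\|_{\rm HS}\le|V|^N,$$
with equality at $\Theta$. So $\log|V|-\frac1N\log F(V)$ has a minimum at $\Theta$. Comparing Hessians, the differential of $X$ at $\Theta$ is at most $I$ as a quadratic form. This differential is Lipschitz near $\Theta$, with a constant depending only on $N$.

Compare the two solutions at equal values of $s\in[\alpha\rho,s_*]$. By the above and Proposition B.2,
$$(\Delta X-\Delta U,\Delta U)\le C(\hat s+\alpha)|\Delta U|^2 .$$
By Lemma B.1, $1/\lambda-F(U)=(\Gamma-P(U),U)$ is small. Both $1/\lambda$ and $F(U)$ are close to $1$, so $\lambda\Gamma-X(U)$ is small too. Hence (B.1) reads
$$U'=X(U)-U+\text{small},\qquad\hat w'=-\hat w+\text{small},\qquad\hat a'=-\hat a+\text{small}.$$
It follows that
$$D'\le C(R^2\hat s+\alpha)D+C\hat se^{-cR^2}+CR^2\alpha .$$
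At $s=\alpha\rho$ we have $D\le C\alpha$. The interval has length at most $\log(1/\alpha)$ in $\tau$, and $\int\hat s\,d\tau\le c_*$. So, at $s_*$,
$$D\le Ce^{Cc_*R^2}\big(e^{-cR^2}+R^2\alpha\log(e/\alpha)\big).$$
Fix $c_*$ such that $Cc_*\le c/2$. Let $\alpha\to0$ and then $R\to\infty$. Since $\operatorname{dist}\le C(D+\alpha)$, the claim follows. ∎

### B.5 Proof of Theorem 3.1

**Existence.** Solutions started at $\alpha$-seeds exist for every $\alpha$. Indeed, approximate $w^\circ$ and the $e_l$ by step functions of an arrangement, and take the corresponding finite network with rank-one weights.

Translate time along each such solution so that $s(0)=s_*$. Since $\dot s\le2s$, the starting time $t_0$ tends to $-\infty$ as $\alpha\to0$. The states at time $0$ are $(C,\alpha)$-tame, and the risks are uniformly bounded. By Proposition B.3 and Lemma A.1, these solutions are Cauchy as $\alpha\to0$, uniformly on bounded intervals. Their limit $\bar\theta$ solves (2.1), by continuity of $\nabla\mathcal R$.

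The operators $W-A$ converge in Hilbert–Schmidt norm. This holds at time $0$ because $D\to0$, and at other times by (2.1). As $\|A^l\|_{\rm op}\to0$, their limit is $\bar W$. Proposition B.2 passes to the limit. With $s=|\bar W|>0$ and $U=\bar W/s$, it gives for $t\le0$
$$\begin{gathered}\dot s=s^{N-1}(1+O(\hat s)),\qquad|U-\Theta|\le C\hat s,\qquad\|w-w^\circ\|+\|a-a^\circ\|\le Cs^2,\\ |a|\text{ and the row and column norms of }U\text{ are at most }Cg.\end{gathered} \tag{B.8}$$
This proves (3.1).

For very negative $t$, the bound $\dot s\ge s^{N-1}/2$ shows that all the solutions considered are close to $\theta^\circ$. We have therefore proved the following.

> **(B.9)** For all $T,\eta>0$ there is $\alpha>0$ such that every solution started at an $\alpha$-seed, translated so that $s(0)=s_*$, stays within distance $\eta$ of $\bar\theta$ on $[t_0,T]$.

**Strict decrease.** By Lemma A.1, each $\bar\theta(t)$ is tame with $\alpha=0$. Suppose $\nabla\mathcal R$ vanished at one of these states. Comparing with the constant solution in Lemma A.1 and letting $R\to\infty$ would show that $\bar\theta$ is constant. This contradicts (B.8).

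**Uniqueness.** Let $\theta$ be a solution on $\mathbb R$ satisfying (3.1). Then $\theta(-j)$ is an $\alpha_j$-seed with $\alpha_j\to0$. By (B.9), $\theta(\cdot+t_j)\to\bar\theta$ locally uniformly for some times $t_j$. The function $\mathcal R\circ\theta$ is monotone and bounded. If $(t_j)$ were unbounded, $\mathcal R\circ\bar\theta$ would be constant. So a subsequence of $(t_j)$ converges, and $\theta$ is a translate of $\bar\theta$. ∎

## C From i.i.d. Weights to a Seed: Proof of Theorem 3.2

In this section $\varepsilon=\varepsilon_m$, and $o(1)$ is meant in probability as $m\to\infty$. The vectors $b(w(0))$ and $a(0)$ of $\mathbb R^m$ have norms $1+o(1)$. Let $v_1$ and $v_L$ be their normalizations. Define $F$ and $P$ as in Appendix B, with $v_1,v_L$ in place of $e_1,e_L$. Consider the linear network
$$\dot M=P(M),\qquad M^l(0)=G^l,\qquad\psi(t)=2\int_0^tF(M).$$

For any fixed $c_1>0$, the event
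$$\max_l\|G^l\|_{\rm op}\le3,\qquad\|G^{L-1}\cdots G^2v_1\|\ge\tfrac12,\qquad|F(G)|\le c_1 \tag{C.1}$$
has probability tending to one. The first bound holds because $\|G^l\|_{\rm op}\to2$ (Yin et al., 1988). For the second, if $v$ is a unit vector independent of $G^l$, then conditionally on $v$, $\|G^lv\|^2$ is an average of $m$ independent variables with mean one and bounded variance. The third holds because $a(0)$ is Gaussian and independent of the other weights. We work on this event.

### C.1 Alignment of the Linear Network

**Lemma C.1.** *For a suitable $c_1$ and every large $K$, the function $\psi$ reaches $K^2$ at a first time $t_K\ge c$. We have $t_K\le C$ if $N\ge3$, and $t_K\le C\log K$ if $N=2$. Until then $\|M^l\|_{\rm op}\le2K$. Moreover*
$$\|M^l(t_K)-Kv_l\otimes v_{l-1}\|_{\rm op}\le C\qquad(2\le l\le L),$$
*where, for $2\le l<L$, $v_l$ is the normalization of $M^l\cdots M^2v_1$ at time $t_K$. The latter vector has norm at least one.*

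*Proof.* We have $\dot F=\sum_l\|P^l\|_{\rm HS}^2$. By (C.1), $\|P^L\|_{\rm HS}\ge\frac14$ on an interval $[0,t_*]$, where $t_*$ depends only on $L$. With $c_1=t_*/32$, we get $F\ge c_1$ for $t\ge t_*$.

Direct differentiation shows that three quantities are constant: the restriction of $M^2$ to $v_1^\perp$, the number $\|M^2v_1\|^2-\psi$, and the matrices
$$(M^{l+1})^*M^{l+1}-M^l(M^l)^*. \tag{C.2}$$
Therefore $\|M^l\|_{\rm op}^2\le\psi+C$ for all $l$, where we take $C$ so that $\psi+C\ge1$. The solution exists as long as $\psi$ is bounded.

Since $P^l$ has rank one, $F\le\|P^l\|_{\rm HS}\|M^l\|_{\rm op}$. For $t\ge t_*$ this gives
$$\frac{\dot F}F\ge\frac{NF}{\psi+C}=\frac N2\,\frac{\dot\psi}{\psi+C},\qquad\text{hence}\qquad\dot\psi\ge c(\psi+C)^{N/2}.$$
The bounds on $t_K$ follow.

At time $t_K$ we have, for $l=2$ and in operator norm,
$$M^l=Kv_l\otimes v_{l-1}+O(1),\qquad M^l(M^l)^*=K^2v_l\otimes v_l+O(1).$$
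If this holds for $l$, then (C.2) shows that $M^{l+1}$ is $O(1)$ on $v_l^\perp$ and that $\|M^{l+1}v_l\|^2=K^2+O(1)$. So it holds for $l+1$.

At the last layer, the induction produces a unit vector $v'_L$ in place of $v_L$. The range of $M^L-G^L$ is spanned by $v_L$, so $v_L'=\pm v_L+O(1/K)$. The sign is positive because $F>0$. ∎

### C.2 The Coordinates Are Gaussian

We define *words* recursively. The vector $a(0)$ is a word of layer $L$. The vector $\chi(w(0))$ is a word of layer $1$ for every smooth compactly supported $\chi$. Multiplication by $G^l$ sends words of layer $l-1$ to words of layer $l$, and multiplication by $(G^l)^*$ does the reverse.

We use the following special case of the non-Gaussian Master Theorem of Golikov and Yang (2022), which extends Yang (2020).

> *Under Assumption 4, let $u_1,\dots,u_j$ be words, and let $\Phi$ be smooth with polynomially bounded derivatives of all orders. The average of $\Phi(u_1,\dots,u_j)$ over coordinates converges almost surely to the expectation of $\Phi(Z^{u_1},\dots,Z^{u_j})$. For the initial words, the variables $Z$ are distributed as one coordinate. If $G$ is one of the matrices or their transposes,*
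> $$Z^{Gu}=\hat Z^{Gu}+\sum_v\mathbf E\big[\partial Z^u/\partial\hat Z^{G^*v}\big]Z^v,$$
> *where the sum is over the products $G^*v$ used to compute $u$. The $\hat Z$ are centered, jointly Gaussian, independent of the initial variables, and independent for different $G$. Their covariances are $\mathbf E[\hat Z^{Gu}\hat Z^{Gu'}]=\mathbf E[Z^uZ^{u'}]$.*

The words $v$ in the sum belong to the same layer as $Gu$. By induction, finitely many words of a layer $l\ge2$ have a joint empirical law that converges to a centered Gaussian in the Wasserstein distance $\mathcal W_2$.

Since $\|G^l\|_{\rm op}\le3$, approximation in $L^2$ extends this conclusion to bounded continuous $\chi$, which we now allow. For words generated by $b(w(0))$ and $a(0)$, the limiting inner products depend on $b$ only through $\|b\|=1$. They do not depend on the laws $\pi_l$.

Now set $x^l_{\rm lin}=M^l\cdots M^2\sigma(w(0)\cdot\xi)$ and $z^l_{\rm lin}=(M^L\cdots M^{l+1})^*v_L$.

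**Lemma C.2.** *Fix $K$, $\xi$ and $l\ge2$. Let $u$ be $x^l_{\rm lin}$, $z^l_{\rm lin}$ or $M^l\cdots M^2v_1$. Uniformly in $t\le t_K$, the empirical law of $u$ is at $\mathcal W_2$ distance $o(1)$ from $\mathcal N(0,\|u\|^2)$. Moreover, $t_K$ converges in probability to a constant $\bar t_K$ that depends only on $K$ and $L$.*

*Proof.* The field $P$ is Lipschitz on operator-norm balls, with constants independent of $m$. For large $n$, the piecewise linear Euler scheme of step $1/n$ is therefore within $C_K/n$ of $M$ on $[0,t_{2K}]$.

For fixed $n$, each Euler iterate is $G^l$ plus a finite combination of tensor products of words. The coefficients are polynomials in inner products of words and in the two normalizing factors, so they converge. The Euler version of $u$ is thus a combination of finitely many words of layer $l$, with coefficients bounded uniformly in $t$. Letting $m\to\infty$ and then $n\to\infty$ proves the first claim.

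Likewise, the Euler version of $\psi$ converges uniformly on bounded intervals to a deterministic function $\psi_n$ that depends only on $n$ and $L$. We have $\psi\le C$ on $[0,t_*]$ and $\dot\psi\ge2c_1$ afterwards. So $t_K$ is within $C_K/n+o(1)$ of the first time at which $\psi_n$ reaches $K^2$. As $n$ is arbitrary, $t_K$ converges. ∎

### C.3 The Nonlinear Network Reaches a Seed

**Lemma C.3.** *Fix $K$. Uniformly in $t\le t_K$, the state $\theta^m(\varepsilon^{2-N}t)$ satisfies*
$$\max_l\|W^l/\varepsilon-M^l(t)\|_{\rm op}+\|w-w(0)\|+\|a-a(0)\|=o(1).$$

*Proof.* Rescale the passes as in Appendix B, with the constant $s=\varepsilon$. In the time variable of the statement, the derivative of $W/\varepsilon$ is $\Gamma$.

Let $D=\max_l\|W^l/\varepsilon-M^l\|_{\rm op}$, and work while $D\le1$ and $\|a\|\le2$. Then $w$ and $a$ move by $O_K(\varepsilon^2)$, and $r-r_0=o(1)$. For $l\ge2$,
$$\|\hat x^l-x^l_{\rm lin}\|\le C\|\hat h^l-x^l_{\rm lin}\|+C\|\min(1,\varepsilon|x^l_{\rm lin}|)\,x^l_{\rm lin}\|,$$
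$$\|\hat\delta^l-z^l_{\rm lin}\|\le C\|\hat z^l-z^l_{\rm lin}\|+C\|\min(1,\varepsilon|\hat h^l|)\,z^l_{\rm lin}\|.$$
For any $R$, the last term of each line is at most $C_K\varepsilon R+C\|u\mathbf 1_{|u|>R}\|$, with $u=x^l_{\rm lin}$ or $z^l_{\rm lin}$. By Lemma C.2, these terms are $o(1)$ uniformly in $t$, for each $\xi$. They are bounded by $C_K$, so their averages over the data are $o(1)$ as well.

Induction over the layers gives $\|\Gamma^l-P^l(M)\|_{\rm op}\le C_KD+o(1)$. Grönwall's lemma concludes. ∎

**Proof of Theorem 3.2.** Fix a large $K$. The empirical laws of $w(0)$, of $v_2,\dots,v_{L-1}$ and of $a(0)$ converge to standard Gaussians in $\mathcal W_2$. This follows from the law of large numbers and Lemma C.2.

Optimal transport from the Gaussian measures to these empirical laws provides an arrangement in which
$$w(0)=w^\circ+o(1),\qquad v_l=e_l+o(1)\quad(2\le l\le L),\qquad a(0)=a^\circ+o(1).$$
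Since $b$ is Lipschitz, also $v_1=e_1+o(1)$. By Lemmas C.1 and C.3, with probability tending to one, $\theta^m(\varepsilon^{2-N}t_K)$ is a $(C/K)$-seed with $s_0=K\varepsilon$. Up to that time, $\theta^m$ is within $o(1)$ of $\theta^\circ$.

By Proposition B.2, $s$ reaches $s_*$ at the time
$$T'_m=\varepsilon^{2-N}t_K+\int_{K\varepsilon}^{s_*}\lambda\,s^{1-N}\,ds. \tag{C.3}$$
Give $\bar\theta$ the origin of time of Appendix B.5. For large $K$, (B.9) shows that $\theta^m(t)$ is as close as we wish to $\bar\theta(t-T_m')$, from the seed time until $T'_m$ plus any fixed constant. Before the seed time both are within $o(1)$ of $\theta^\circ$, because the integral in (C.3) diverges.

The risk of $\theta^m$ is non-increasing, and $\mathcal R\circ\bar\theta$ is continuous and strictly decreasing. So, for any fixed $u$, the first time at which $\theta^m$ reaches the risk $\mathcal R(\bar\theta(u))$ is as close as we wish to $T'_m+u$. By (A.1), $\bar\theta$ is uniformly continuous. This proves (i) for every choice of origin.

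If $N\ge3$, the integral in (C.3) is at most $2(K\varepsilon)^{2-N}$. Hence
$$\varepsilon^{N-2}T_m=\bar t_K+O(K^{2-N})+o(1).$$
The numbers $\bar t_K$ increase with $K$ and lie in $[c,C]$, which gives (ii). If $N=2$, the estimate $\lambda=1+O(\hat s+1/K)$ gives $T_m/\log(1/\varepsilon)=1+O(1/K)+o(1)$. ∎

## D Properties of the Limit

We use the origin of time of Appendix B.5. By (B.8), the state $\bar\theta(t)$ is admissible with $\alpha=0$ for $t\le0$. Note that $\varphi(\xi)=\langle e_1,\sigma(w^\circ\!\cdot\xi)\rangle$ and $\mathbb E[r_0\varphi]=1$. Lemma B.1 gives, for $l\ge2$,
$$\hat x^l=\varphi(\xi)e_l+O(\hat s),\qquad\hat\delta^l=e_l+O(\hat s),\qquad f=s^N(\varphi+O(\hat s)). \tag{D.1}$$

### D.1 Proof of Theorem 4.1

Here constants may depend on $\kappa$.

**(i)** In view of (B.8) and (D.1), only the first layer remains. We have $\hat z^1=e_1+O(s)$, and $e_1$ is bounded. Hence $\hat\delta^1=\sigma'(w^\circ\!\cdot\xi)e_1+O(s)$. By (B.1),
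$$w'=s^2(e_1\nabla e_1+O(s)),$$
and integrating in $\tau$ gives the expansion of $w$. It follows that
$$\langle e_1,\mathbb E[r_0x^1]\rangle=\langle e_1,e_1\circ w\rangle=1+\tfrac12s^2\|e_1\nabla e_1\|^2+O(s^3).$$
The function $e_1^2$ is not constant, since $e_1(0)=0$ and $\|e_1\|=1$. So $e_1\nabla e_1\neq0$, and the first-layer features move.

**(ii)** We first show that the rows of $U^l$ satisfy, almost everywhere,
$$\|U^l(\omega,\cdot)-\omega e_{l-1}\|\le C(s+s^{l-1}g)\,g. \tag{D.2}$$
For $l<L$, (B.5), (B.8) and (D.1) give
$$Y'=(S_l^\circ-I)Y+O\big((s+s^{l-1}g)g\big).$$
The semigroup generated by $S_l^\circ-I$ is contractive and fixes $Y_l^\circ$. Also $Y\to\omega Y_l^\circ$ almost everywhere along some sequence $\tau\to-\infty$. Duhamel's formula yields (D.2).

For $l=L$, (B.1) gives $|a(\omega)-\omega|\le Cs^2g$. So the row $p$ satisfies $p'=-p+\omega e_{L-1}+O((s+s^{L-1}g)g)$, and (D.2) follows again.

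Now let $l\ge3$. Suppose that $\sum_i\gamma_i^{(j)}x^l(\xi_i)=0$ at times $t_j\to-\infty$, for unit vectors $\gamma^{(j)}$. We may assume $\gamma^{(j)}\to\gamma$.

Fix a small $u>0$. At time $t_j$, choose $\omega$ outside the exceptional null sets with $s^{l-1}\omega\in[u,2u]$. By (D.1) at layer $l-1\ge2$,
$$h^l(\xi_i)(\omega)=\varphi(\xi_i)u_j+O(su),\qquad u_j=s^{l-1}\langle U^l(\omega,\cdot),e_{l-1}\rangle.$$
By (D.2), $u_j\in[u/2,3u]$ for large $j$. Passing to the limit, the function
$$v\mapsto\sum_i\gamma_i\,\sigma(\varphi(\xi_i)v)$$
has a zero in $[u/2,3u]$. Its zeros thus accumulate at $0$, so it vanishes identically.

Being bounded and non-constant, $\sigma$ has infinitely many non-zero Taylor coefficients. Hence $\sum_i\gamma_i\varphi(\xi_i)^q=0$ for infinitely many integers $q$. The $|\varphi(\xi_i)|$ are distinct and non-zero, so $\gamma=0$, a contradiction. ∎

### D.2 Proof of Theorem 4.2

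Here constants may depend on $(\xi_i,y_i)$ but not on $\zeta$. Before normalization, $\beta$ is a positive multiple of $\zeta$. After normalization, $r_0$ does not depend on $\zeta$, and for small $\zeta$ the number $\rho^N$ equals the original $\beta$. With $\|r\|^2=\mathbb E r^2$,
$$r=r_0-f/\rho^N,\qquad\mathcal R=\tfrac12\rho^N\|r\|^2,\qquad\mathcal R(\theta^\circ)-\mathcal R=\mathbb E[r_0f]-\tfrac12\rho^{-N}\mathbb Ef^2 .$$

Let $t_1\le0$ be the time at which $\hat s$ equals a small constant. By (D.1), $\mathcal R(\theta^\circ)-\mathcal R\ge c\rho^N$ at $t_1$. The risk decreases, so
$$\mathbb E[r_0f]\ge c\rho^N\qquad\text{for all }t\ge t_1. \tag{D.3}$$

**(i)** Let $I(t)=\rho^{N-2}\int_{t_1}^t\|r\|$. We work on the maximal interval on which $|W|\le M_1\rho$ and $I\le M_2$. The constants $M_1,M_2$ are chosen below. The notation $O(\cdot)$ may depend on them, while $C$ and $c$ do not.

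By (2.1), $w$ and $a$ stay within $O(\rho^2)$ of $w^\circ$ and $a^\circ$. Consider a neuron of a layer $l\ge2$. Let $Y$ consist of its row and column in $W/\rho$, with $a(\omega)$ in place of the column if $l=L$. Using $|\sigma(h)|\le C|h|$,
$$\|\dot Y\|\le O(\rho^{N-2}\|r\|)\,\|Y\|.$$
By (B.8) and Grönwall's lemma, $\|Y\|=O(g)$. When the passes are rescaled with $s=\rho$, the terms $Q_1,Q_2$ of Lemma B.1 are therefore $O(\rho)$ in $L^2$. With $z=(W^L\cdots W^3)^*a$, this gives
$$\delta^2(\xi)=z+O(\rho^N),\qquad f(\xi)=\langle z,W^2x^1(\xi)\rangle+O(\rho^{N+1}). \tag{D.4}$$

For small $\zeta$, (D.3) and (D.4) imply $\|\delta^2(\xi_i)\|\ge c\rho^N/|W|$ for every $i$. Also, the smallest eigenvalue of the Gram matrix of the $x^1(\xi_i)$ is at least $c$. By the Schur product theorem,
$$\|\nabla\mathcal R\|_{\mathcal H}^2\ge\big\|\mathbb E[r\,\delta^2\otimes x^1]\big\|_{\rm HS}^2\ge c\,\mathbb E\big[r^2\|\delta^2\|^2\big]\ge c\,\frac{\rho^{2N}\|r\|^2}{|W|^2}. \tag{D.5}$$
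The energy identity reads $\|\nabla\mathcal R\|_{\mathcal H}^2=-\rho^N\|r\|\frac d{dt}\|r\|$. Dividing it by the square root of (D.5),
$$\frac d{dt}|W|\le\|\nabla\mathcal R\|_{\mathcal H}\le-C\,|W|\,\frac d{dt}\|r\| .$$
Hence $|W|\le\rho\,e^{C\|r_0\|}$, and we take $M_1=2e^{C\|r_0\|}$. Then (D.5) gives
$$\frac d{dt}\|r\|\le-cM_1^{-2}\rho^{N-2}\|r\|.$$
Thus $I\le CM_1^2$, and we take $M_2$ twice as large.

For small $\zeta$, the interval is therefore $[t_1,\infty)$. The risk decays exponentially and the path has finite length. It converges to a state $\bar\theta_\infty$ of zero risk.

**(ii)** Now fix $\zeta$ and let constants depend on it. At $\bar\theta_\infty$, the $x^1(\xi_i)$ are linearly independent and the $\delta^2(\xi_i)$ are non-zero. These quantities are continuous for dist. As in (D.5), we get $\|\nabla\mathcal R\|^2_{\mathcal H}\ge c\mathcal R$ on a ball around $\bar\theta_\infty$.

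Inside this ball, the risk of a solution decays exponentially, and the length travelled from any state is at most $2\sqrt{\mathcal R/c}$. A solution that comes close enough to $\bar\theta_\infty$ therefore stays close forever. Apply Theorem 3.2(i) with $T$ large and $\eta$ small.

**(iii)** Let $\Pi$ be the projection on the orthogonal complement of the functions $\sigma(w^\circ\!\cdot\xi_i)$ in $H_1$. At all times, $\|\Pi x^1(\xi_i)\|=O(\rho^2)$. By (B.8) and $I\le M_2$,
$$\int_{\mathbb R}\mathbb E\big[|r|\,\|\delta^2\|\big]\,dt=O(\rho).$$
Integrating (2.1) from $-\infty$ gives $W^2\Pi=O(\rho^3)$. By (D.4), the final predictor is then within $O(\rho^{N+1})$ of a linear combination of the functions $k(\xi_i,\cdot)$. It interpolates the labels and the kernel matrix is invertible, so it equals $\zeta f_k+O(\rho^{N+1})$. Finally, $\rho^{N+1}$ is a constant multiple of $\zeta^{L/(L-1)}$. ∎
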